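# A Second-Order Algorithm with Sharp Complexity for Continuous-Time Nonlinear Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract—The trust region method of Fukushima and Yamamoto is supplemented by a pointwise minimization of the Hamiltonian and a clipping of the step. Their convergence theory requires a second-order expansion in $L^2$, which fails unless the Hamiltonian is quadratic in the control. We assume instead derivative bounds on a level set, Lipschitz second derivatives, a coercive running cost, and a cost bounded below. The gradients then tend to zero, and a control with $\|H_u\|_{L^2}\le\varepsilon$ is found in $O(\varepsilon^{-5/3})$ iterations. Every accumulation point satisfies Pontryagin's principle and has nonnegative second variation. Convergence is quadratic if the cost has quadratic growth at such a point. For dimension-independent bounds and deterministic methods with pointwise queries of bounded rank, the exponent $5/3$ is optimal, and derivative evaluations alone cannot give an exponent below $2$.**

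## I. Introduction

Fukushima and Yamamoto [6] solve a nonlinear control problem by repeatedly minimizing the second-order model $Q$ of the cost $J$ over a ball in $L^2$. They prove that $\|H_u^k\|\to0$, and that $H_{uu}\ge0$ at the limit if the iterates converge. They also expect quadratic convergence. Their analysis rests on the hypothesis

$$J(u+v)-J(u)=Q(v)+o(\|v\|_{L^2}^2).\tag{1.1}$$

For the problems considered below, (1.1) forces the Hamiltonian $H$ to be a polynomial of degree at most two in the control. This is the familiar two-norm discrepancy.

Trust region methods in Hilbert space were developed further in [15], [3]. When the Hessian is Lipschitz continuous, cubic regularization reduces the gradient to $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations [11], which is optimal [2]. Schiela [13] proves global and local convergence of cubic regularization in a setting with several norms. The closest complexity result is that of Gratton, Jerad, and Toint [7] on first-order points in Banach spaces. For a general control problem in $L^2$, their theory can use only the Lipschitz continuity of the gradient, and gives $O(\varepsilon^{-2})$. Working in $L^3$ restores the exponent $3/2$, but measures the gradient in the weaker norm of $L^{3/2}$. Quadratic convergence of Newton-type methods is known for initial controls that are uniformly close to a solution [1], [5].

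This note obtains the bound

$$O\big(\varepsilon^{-3/2}+\ell^{1/3}\varepsilon^{-5/3}\big)$$

for the $L^2$ norm of the gradient, under assumptions (A1)–(A3) below. Here $\ell$ measures the dependence of $H_{uu}$ on $u$, so $\ell=0$ is the quadratic case. Neither (1.1) nor convexity is assumed. Each iteration solves at most one linear-quadratic problem of the type used in [6]. The same algorithm gives Pontryagin's principle and the full second-order necessary condition at every accumulation point, and converges quadratically under quadratic growth. Section IV proves a matching lower bound in the query model defined there. In exchange, we assume Lipschitz rather than continuous second derivatives, a coercive running cost, and the ability to minimize a penalized Hamiltonian globally at each time.

Several ingredients come from earlier work. Minimizing the Hamiltonian on part of the time interval is the idea of strong variation methods [10], [17], and our penalty is that of Ekeland [4]. Pointwise smoothing steps are used to close norm gaps in [8], [16]. The radius rule is borrowed from direct search [9]. The lower bounds use the chain function and the adversary argument of [2].

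## II. Trust Region Method with Pointwise Minimization

Let $x(t)\in R^n$ and $u(t)\in R^m$. The problem is to minimize, over $u\in L^2[0,T]$,

$$J(u)=F(x(T))+\int_0^TL(x,u,t)\,dt,\qquad \dot x=f(x,u,t),\quad x(0)=x_0.\tag{2.1}$$

We put $J(u)=+\infty$ unless the state equation has a unique solution on $[0,T]$. The Hamiltonian is $H=L+\lambda'f$, and the adjoint equation is

$$\dot\lambda=-H_x(x,u,\lambda,t),\qquad\lambda(T)=F_x(x(T)).\tag{2.2}$$

We write $|\cdot|$ for Euclidean norms and the induced operator norms, $\|\cdot\|_p$ for the $L^p$ norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. Statements about $t$ hold almost everywhere.

Fix $u^0$ with finite cost and let $\mathcal L=\{u:J(u)\le J(u^0)\}$. We make the following assumptions.

**(A1)** The function $F$ is $C^2$. The functions $f$ and $L$ are measurable in $t$ and $C^2$ in $(x,u)$, and they and these derivatives are bounded on bounded sets. Equation (2.2) is solvable for $u\in\mathcal L$.

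**(A2)** The gap $\Gamma=J(u^0)-\inf J$ is finite. On each bounded set of states, $L(x,u,t)\ge c_1|u|^2-c_2$ for some $c_1>0$ and $c_2$.

**(A3)** There are $M\ge1$ and $\ell\in[0,1]$ such that the following hold for each $u\in\mathcal L$, at all states within distance one of $x(t)$ and all control values.

- The first and second derivatives of $f$ in $(x,u)$ are bounded by $M$.
- The Hessian of $H(\cdot,\cdot,\lambda(t),t)$ is bounded by $M$ and is $M$-Lipschitz. The same is true of $F_{xx}$ within distance one of $x(T)$.
- The block $H_{uu}$ is $M\ell$-Lipschitz in the control.

The last requirement is automatic for $\ell=1$. The constants $c_1,c_2$ enter none of our estimates. For instance, the assumptions hold for the Van der Pol problem of [6], and continue to hold if the input $u$ in its dynamics is replaced by $\tanh u$.

Throughout, $C$ denotes constants depending only on $M$ and $T$, unless stated otherwise.

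For a nominal control $u$, define

$$h_t(w)=H(x(t),u(t)+w,\lambda(t),t)-H(x(t),u(t),\lambda(t),t).$$

Put $g(t)=\nabla h_t(0)=H_u(t)$ and $R(t)=\nabla^2h_t(0)=H_{uu}(t)$. We write $g[u]$ when the control must be indicated. Given $v\in L^2$, solve

$$\dot y=f_xy+f_uv,\qquad y(0)=0,\tag{2.3}$$

$$-\dot\mu=H_{xx}y+H_{xu}v+f_x'\mu,\qquad\mu(T)=F_{xx}y(T),\tag{2.4}$$

and set $Kv=H_{ux}y+f_u'\mu$. Integration by parts shows that $K$ is symmetric and that

$$\langle Kv,v\rangle=y(T)'F_{xx}y(T)+\int_0^T(2v'H_{ux}y+y'H_{xx}y)\,dt.\tag{2.5}$$

Thus $B=R+K$ is the operator of the second variation, and $Q(v)=\langle g,v\rangle+\frac12\langle Bv,v\rangle$. For $u\in\mathcal L$, Gronwall's inequality gives

$$\|Kv\|_\infty\le C\|v\|_1.\tag{2.6}$$

Moreover, $K$ is compact on $L^2$, because $v\mapsto(y,\mu)$ is bounded into $H^1$.

Let $R_+(t)$ be $R(t)$ with its negative eigenvalues replaced by zero, and put $\hat B=R_++K$. Our auxiliary problem is

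$$\text{minimize }\ \hat Q(v)=\langle g,v\rangle+\tfrac12\langle\hat Bv,v\rangle\quad\text{subject to }\|v\|\le\Delta.\tag{2.7}$$

It has a solution, since $\hat Q$ is weakly lower semicontinuous on the ball. Every solution has a multiplier $\alpha\ge0$ with

$$(\hat B+\alpha I)v=-g,\qquad\hat B+\alpha I\ge0,\qquad\alpha(\|v\|-\Delta)=0.\tag{2.8}$$

These are the standard conditions [14]. They carry over to $L^2$ by restriction to finite-dimensional subspaces containing $v$, $g$, and $\hat Bv$. They imply

$$\hat Q(v)=-\tfrac12\langle(\hat B+\alpha I)v,v\rangle-\tfrac12\alpha\Delta^2.\tag{2.9}$$

With a radius $\Delta\in(0,1]$ we associate

$$\delta=\max\{\Delta,\sqrt{\ell\Delta}\},\qquad\theta=\Delta/\delta,\qquad\sigma=\delta\Delta^2.\tag{2.10}$$

Note that $\Delta\le\delta\le1$ and $\ell\theta\le\delta$. The algorithm uses no problem constant other than $\ell$.

*Step 0:* Set $\Delta^0=1$ and $k=0$.

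*Step 1:* Put $\Delta=\Delta^k$. With nominal control $u^k$, choose a measurable

$$d(t)\in\arg\min_w\{h_t(w)+\Delta|w|\}.$$

If $-\int_0^Th_t(d(t))\,dt\le\sigma$, put $\tau=T$. Otherwise *cut* the step: choose $\tau$ with $-\int_0^\tau h_t(d(t))\,dt=\sigma$ and reset $d(t)=0$ for $t>\tau$. Put $\bar u^k=u^k+d$.

*Step 2:* If the step was cut or $J(\bar u^k)>J(u^k)$, put $z^k=\bar u^k$. Otherwise solve (2.7) with nominal control $\bar u^k$, and put $z^k=\bar u^k+\tilde v$, where

$$\tilde v(t)=\begin{cases}v(t),&|v(t)|\le\theta,\\0,&|v(t)|>\theta.\end{cases}$$

*Step 3:* Let $u^{k+1}$ be the control of least cost among $z^k,\bar u^k,u^k$, with ties resolved in this order.

*Step 4:* If $J(u^k)-J(u^{k+1})\ge\sigma/2$, call the iteration *successful* and set $\Delta^{k+1}=\min\{2\Delta,1\}$. Otherwise set $\Delta^{k+1}=\Delta/2$. Repeat from Step 1 with $k+1$ in place of $k$.

Step 1 is well defined. Indeed,

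$$h_t(w)\ge c_1|u(t)+w|^2-c_2-L(x(t),u(t),t)-M|\lambda(t)||w|,$$

so the minimum is attained. A measurable minimizer exists by [12, Theorem 14.37]. Since $h_t(d(t))\le0$, the same inequality shows that $d\in L^2$.

## III. Convergence Analysis

Assumptions (A1)–(A3) are in force throughout this section. Besides $\|g\|$, we use two measures of optimality:

$$\pi(u)=\inf\{p\ge0:\ h_t(w)\ge-p|w|\text{ for a.e. }t\text{ and all }w\},$$

$$\beta(u)=\inf\{b\ge0:\ B+bI\ge0\}.$$

Pontryagin's minimum principle is the condition $\pi(u)=0$, and nonnegativity of the second variation is $\beta(u)=0$.

The first lemma shows that the two-norm discrepancy is confined to the pointwise term $h_t$. Its proof uses standard estimates, of the kind found in [5].

**Lemma 3.1:** Let $u\in\mathcal L$ and $d\in L^2$, with $\|d\|_1$ below a positive constant depending only on $M$ and $T$. Mark quantities at $u+d$ by a superscript $+$. They are well defined, and for all $w$,

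$$|\nabla h_t^+(w)-\nabla h_t(d+w)|+|\nabla^2h_t^+(w)-\nabla^2h_t(d+w)|\le C\|d\|_1,\tag{3.1}$$

$$|h_t^+(w)-h_t(d+w)+h_t(d)|\le C\|d\|_1|w|,\tag{3.2}$$

$$\Big|J^+-J-\int_0^Th_t(d)\,dt\Big|\le C\|d\|_1^2,\tag{3.3}$$

$$\Big|J^+-J-\int_0^Th_t(d)\,dt-\tfrac12\langle Kd,d\rangle\Big|\le C\|d\|^3,\tag{3.4}$$

$$|g^+(t)-\nabla h_t(d)-(Kd)(t)|\le C\big(\|d\|^2+\|d\|\,|d(t)|\big).\tag{3.5}$$

Here $d$ means $d(t)$ inside $h_t$. If $d$ is bounded, then in the operator norm on $L^2$,

$$\|B^+-B\|\le C\big(\ell\|d\|_\infty+\|d\|\big).\tag{3.6}$$

*Proof:* Put $X=x^+-x$ and $\Lambda=\lambda^+-\lambda$. As long as $|X|\le1$, we have $|\dot X|\le M(|X|+|d|)$. For small $\|d\|_1$, the new trajectory therefore exists and stays in the region of (A3). Next,

$$-\dot\Lambda=H_x(x^+,u+d,\lambda)-H_x(x,u,\lambda)+f_x(x^+,u+d)'\Lambda,\tag{3.7}$$

with $\Lambda(T)=F_x(x^+(T))-F_x(x(T))$. This linear equation is solvable, and Gronwall's inequality yields

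$$\|X\|_\infty+\|\Lambda\|_\infty\le C\|d\|_1.$$

Since $H$ is affine in $\lambda$, (A3) gives (3.1). Integration in $w$ gives (3.2).

Let $y,\mu$ solve (2.3), (2.4) with $v=d$. The pair $X,\Lambda$ solves the same equations with residuals bounded by $C(|d(t)|^2+\|d\|_1^2)$, and with a terminal error at most $C\|d\|_1^2$. Hence

$$\|X-y\|_\infty+\|\Lambda-\mu\|_\infty\le C\|d\|^2.\tag{3.8}$$

Integration by parts gives

$$\begin{aligned}J^+-J={}&F(x^+(T))-F(x(T))-F_x'X(T)\\&+\int_0^T\big[H(x^+,u+d,\lambda)-H(x,u,\lambda)-H_x'X\big]\,dt.\end{aligned}$$

Expand the first Hamiltonian in the state about $(x,u+d)$. The integrand equals $h_t(d)+O(|d||X|+|X|^2)$, which proves (3.3). More precisely, it equals

$$h_t(d)+d'H_{ux}X+\tfrac12X'H_{xx}X+O(|d|^2|X|+|d||X|^2+|X|^3).$$

Expanding $F$ as well, and using (3.8) and (2.5), proves (3.4).

Similarly,

$$\begin{aligned}g^+-\nabla h_t(d)&=H_u(x^+,u+d,\lambda)-H_u(x,u+d,\lambda)+f_u(x^+,u+d)'\Lambda\\&=H_{ux}X+f_u'\Lambda+O\big((|X|+|d|)(|X|+|\Lambda|)\big),\end{aligned}$$

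and (3.8) gives (3.5).

Finally, the coefficients of (2.3), (2.4) change by at most $C(|d(t)|+\|d\|_1)$. For a given $v$, the solutions therefore change by at most $C\|d\|\|v\|$ uniformly in $t$. It follows that

$$|((K^+-K)v)(t)|\le C(\|d\|+|d(t)|)\|v\|.$$

Also $|R^+-R|\le M\ell|d(t)|+C\|d\|_1$ by (3.1). This proves (3.6). □

Take $d=w$ on $[t,t+s]$ and $d=0$ elsewhere, and let $s\to0$. Then (3.3) and (2.6) show that (1.1) forces $h_t(w)=g(t)'w+\frac12w'R(t)w$, as asserted in Section I.

In the next two lemmas, $\bar\Delta>0$ is a sufficiently small constant depending only on $M$ and $T$, and the index $k$ is omitted.

**Lemma 3.2:** Suppose that $\Delta\le\bar\Delta$. Then $J(\bar u)\le J(u)$. If the step is cut, the iteration is successful. If it is not cut, then $\pi(\bar u)\le2\Delta$. In both cases,

$$\|\omega-u\|_1+\|g[\omega]-g[u]\|\le C\Delta\qquad\text{for }\omega\in\{\bar u,z\}.\tag{3.9}$$

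*Proof:* Let $G=-\int_0^\tau h_t(d)\,dt\le\sigma$. Comparison with $w=0$ gives $h_t(d)\le-\Delta|d|$. Thus $\|d\|_1\le G/\Delta\le\delta\Delta$, and by (3.3),

$$J(\bar u)-J(u)\le-G+CG^2/\Delta^2\le-(1-C\delta)G\le-G/2.$$

If the step is cut, then $G=\sigma$, so the iteration is successful.

For $t\le\tau$, minimality and the triangle inequality give

$$h_t(d+w)-h_t(d)\ge-\Delta|w|\quad\text{for all }w.\tag{3.10}$$

If $\tau=T$, then (3.2) yields $\pi(\bar u)\le\Delta+C\delta\Delta\le2\Delta$.

For $t\le\tau$, (3.10) also gives $|\nabla h_t(d)|\le\Delta$. Comparing $d$ with the step of length $(|g|-\Delta)_+/M$ in the direction $-g$ gives

$$-h_t(d)\ge(|g|-\Delta)_+^2/(2M).$$

Hence the norm of $g$ in $L^2[0,\tau]$ is at most $\Delta\sqrt T+\sqrt{2MG}\le C\Delta$. For $t>\tau$ we have $\nabla h_t(d)=g$. Now (3.1) proves (3.9) for $\bar u$. Since $\|z-\bar u\|\le\Delta$ and $|\nabla^2h_t|\le M$, a second application of (3.1), at $\bar u$, proves it for $z$. □

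The next lemma is the main estimate. Step 1 makes the gradient uniformly small, and this limits the loss caused by discarding the large values of $v$.

**Lemma 3.3:** If an iteration with $\Delta\le\bar\Delta$ is unsuccessful, then (2.7) is solved in that iteration, $\hat Q(v)\ge-C\sigma$, and

$$\|g[z]\|\le C\delta\Delta,\qquad\beta(z)\le C\delta,\qquad\pi(z)\le C\Delta.\tag{3.11}$$

*Proof:* By Lemma 3.2, the step is not cut, (2.7) is solved, and $\pi(\bar u)\le2\Delta$. In this proof the nominal control is $\bar u$. In particular, $\|g\|_\infty\le2\Delta$.

For $|w|=\theta$, Taylor's formula gives

$$-4\Delta\theta\le h_t(w)+h_t(-w)\le w'Rw+M\ell\theta^3/3.$$

Since $\Delta=\delta\theta$ and $\ell\theta\le\delta$, we obtain $R\ge-C\delta I$. Consequently,

$$|\nabla^2h_t(w)-R_+|\le C\delta\qquad\text{for }|w|\le2\theta.\tag{3.12}$$

Put $q=-(g+Kv)$. By (2.8) and (2.6),

$$(R_++\alpha I)v=q,\qquad\|q\|_\infty\le C\Delta.\tag{3.13}$$

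Let $S=\{t:|v(t)|>\theta\}$ and $s=v1_S=v-\tilde v$. From $\|v\|\le\Delta$ we get

$$\operatorname{meas}S\le\delta^2,\qquad\|s\|_1\le\delta\Delta.\tag{3.14}$$

We first estimate the cost. By (2.8), $R_+\ge0$, (3.13), and (3.14),

$$\begin{aligned}\hat Q(\tilde v)-\hat Q(v)&=\alpha\|s\|^2+\tfrac12\langle R_+s,s\rangle+\tfrac12\langle Ks,s\rangle\\&\le\langle q,s\rangle+C\|s\|_1^2\le C\sigma.\end{aligned}$$

Together with (3.4), (3.12), and $\Delta^3\le\sigma$, this gives

$$J(z)-J(\bar u)\le\hat Q(v)+C\sigma.$$

The iteration is unsuccessful and $J(\bar u)\le J(u)$, so the left-hand side exceeds $-\sigma/2$. Therefore $\hat Q(v)\ge-C\sigma$, and (2.9) yields $\alpha\le C\delta$.

For the gradient, (2.8) and (3.13) give

$$g+\hat B\tilde v=-\alpha\tilde v-q1_S-Ks.$$

By (3.5) and (3.12), $g[z]$ differs from this function by at most $C(\delta|\tilde v(t)|+\Delta^2)$. Hence

$$|g[z](t)|\le C\big(\delta|\tilde v(t)|+\Delta1_S(t)+\delta\Delta\big).$$

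By (3.14), each term has $L^2$ norm at most $C\delta\Delta$.

For the second variation, we have $\hat B\ge-\alpha I$ and $\|B-\hat B\|\le C\delta$. By (3.6), passing from $\bar u$ to $z$ changes $B$ by at most $C(\ell\theta+\Delta)\le C\delta$. Thus $\beta(z)\le C\delta$.

By (3.2), the bound on $\pi(z)$ follows once we show

$$h_t(\tilde v+w)-h_t(\tilde v)\ge-C\Delta|w|.\tag{3.15}$$

Equation (3.13) gives $|R_+\tilde v|\le|q|\le C\Delta$. With (3.12), this implies $|\nabla h_t(\tilde v)|\le C\Delta$ and $h_t(\tilde v)\le C\Delta\theta$.

If $|w|\le\theta$, then (3.12) bounds the left-hand side of (3.15) below by $-C\Delta|w|-C\delta|w|^2$, which suffices because $\delta\theta=\Delta$. If $|w|>\theta$, then

$$h_t(\tilde v+w)\ge-2\Delta|\tilde v+w|\ge-4\Delta|w|,\qquad h_t(\tilde v)\le C\Delta|w|.$$

This proves (3.15). □

We can now prove the main result.

**Theorem 3.4:** Under (A1)–(A3),

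$$\lim_{k\to\infty}\|g[u^k]\|=0.$$

Moreover, there is $\varepsilon_0>0$, depending only on $M$ and $T$, such that for every $\varepsilon\in(0,\varepsilon_0]$ some index

$$k\le C(1+\Gamma)\big(\varepsilon^{-3/2}+\ell^{1/3}\varepsilon^{-5/3}\big)\tag{3.16}$$

satisfies

$$\|g[z^k]\|\le\varepsilon,\qquad\pi(z^k)\le C\varepsilon^{1/2},\qquad\beta(z^k)\le C\big(\varepsilon^{1/2}+(\ell\varepsilon)^{1/3}\big).$$

*Proof:* Write $\sigma(\Delta)=\max\{\Delta^3,\ell^{1/2}\Delta^{5/2}\}$ and $\sigma_k=\sigma(\Delta^k)$. The sum of $\sigma_k$ over successful iterations is at most $2\Gamma$. We have $\sigma_{k+1}\le8\sigma_k$ after a success and $\sigma_{k+1}\le\sigma_k/4$ otherwise. Every partial sum $\Sigma$ of the series therefore satisfies $\Sigma\le1+16\Gamma+\Sigma/4$, so

$$\sum_{k\ge0}\sigma_k\le\tfrac43(1+16\Gamma).\tag{3.17}$$

In particular, $\Delta^k\to0$, and infinitely many iterations are unsuccessful.

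Let $C_1$ be the constant in (3.11), and define $r$ by

$$\max\{r^2,\ell^{1/2}r^{3/2}\}=\varepsilon/C_1.$$

For small $\varepsilon_0$ we have $r\le\bar\Delta$. Let $k$ be the first unsuccessful index with $\Delta^k\le r$. Lemma 3.3 gives the three bounds at $z^k$. By Step 4, $\Delta^j>r/2$ for all $j\le k$. Hence (3.17) yields

$$k+1\le\frac{C(1+\Gamma)}{\sigma(r)}=\frac{CC_1(1+\Gamma)}{\varepsilon r},$$

which implies (3.16).

Finally, for large $k$, let $k'\ge k$ be the first unsuccessful index. The radius doubles at each iteration from $k$ to $k'-1$, so $\sum_{j=k}^{k'}\Delta^j\le2\Delta^{k'}$. Summing (3.9) gives

$$\|u^k-\bar u^{k'}\|_1+\|u^k-z^{k'}\|_1+\|g[u^k]-g[z^{k'}]\|\le C\Delta^{k'}\to0.\tag{3.18}$$

Since $\|g[z^{k'}]\|\to0$ by Lemma 3.3, the first assertion follows. □

**Theorem 3.5:** Under (A1)–(A3), every $L^2$ accumulation point $u^*$ of $\{u^k\}$ satisfies

$$H(x^*(t),u^*(t),\lambda^*(t),t)=\min_{w\in R^m}H(x^*(t),w,\lambda^*(t),t)\quad\text{a.e.},$$

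and $\langle B^*v,v\rangle\ge0$ for all $v\in L^2$. In particular, $H_u^*=0$ and $H_{uu}^*\ge0$.

*Proof:* Along a subsequence converging to $u^*$, (3.3) gives

$$J(u^*)\le J(u^k)+\|g[u^k]\|\,\|u^*-u^k\|+C\|u^*-u^k\|^2.$$

Thus $u^*\in\mathcal L$. By (3.18), there is a sequence of unsuccessful indices $j\to\infty$ for which $d^j=z^j-u^*$ tends to zero in $L^1$. We may assume that it also does so almost everywhere. By (3.2),

$$h_t^*(d^j+w)-h_t^*(d^j)\ge-\big(\pi(z^j)+C\|d^j\|_1\big)|w|.$$

Passing to the limit with Lemma 3.3 gives $h_t^*(w)\ge0$ for all $w$.

The matrices $R$ and the coefficients in (2.3), (2.5), evaluated at $z^j$, are uniformly bounded and converge almost everywhere to those at $u^*$. Fix $v$. By Gronwall's inequality and dominated convergence, the solutions $y$ converge uniformly, and $\langle B[z^j]v,v\rangle\to\langle B^*v,v\rangle$. The limit is nonnegative because $\beta(z^j)\to0$. □

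The local Newton estimate in the next proof is known; see [5]. The additional point is that the algorithm enters the required $L^\infty$ neighborhood, although only accumulation in $L^2$ is assumed.

**Theorem 3.6:** In addition to (A1)–(A3), suppose that an $L^2$ accumulation point $u^*$ satisfies

$$J(u)\ge J(u^*)+\gamma\|u-u^*\|^2$$

in an $L^2$ neighborhood, with $\gamma>0$. Then $\|u^k-u^*\|_\infty\to0$. For all large $k$, $u^{k+1}$ is the full Newton iterate from $u^k$, and

$$\|u^{k+1}-u^*\|_\infty\le C\|u^k-u^*\|_\infty^2.$$

Here and in the proof, $C$ may also depend on $\gamma$.

*Proof:* Apply (3.3) to $d=w1_{[t,t+s]}$ and let $s\to0$. Taking Lebesgue points for a countable dense set of $w$ gives $h_t^*(w)\ge\gamma|w|^2$ for all $w$. Hence $g^*=0$ and $R^*\ge2\gamma I$. Applying (3.4) to small multiples of bounded functions gives $B^*\ge2\gamma I$.

Consider $u\in\mathcal L$ with $\rho=\|u-u^*\|_\infty$ small. By (3.1) and (A3), $|\nabla^2h_t(w)-\nabla^2h_t^*(w)|\le C\rho$ for all $w$. Together with (3.6), this gives

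$$R\ge\gamma I,\qquad\hat B=B\ge\gamma I,\qquad h_t(w)\ge g(t)'w.\tag{3.19}$$

The identity $B^{-1}b=R^{-1}(b-KB^{-1}b)$ and (2.6) show that $\|B^{-1}b\|_\infty\le C\|b\|_\infty$. By (3.5) with $d=u^*-u$,

$$\|g+B(u^*-u)\|_\infty\le C\rho^2.$$

The Newton step $v_N=-B^{-1}g$ therefore satisfies

$$\|u+v_N-u^*\|_\infty\le C\rho^2,\qquad\rho/2\le\|v_N\|_\infty\le C\|g\|_\infty,\qquad\|g\|_\infty\le C\rho.\tag{3.20}$$

By (3.4), it also satisfies

$$J(u+v_N)-J(u)\le(-\gamma/2+C\rho)\|v_N\|^2\le0.\tag{3.21}$$

By (3.18), there are unsuccessful indices $k\to\infty$ for which $d^k=\bar u^k-u^*\to0$ in $L^1$. Apply (3.2) at $u^*$ with $w=-d^k(t)$, and use $\pi(\bar u^k)\le2\Delta^k$. This gives

$$\gamma|d^k(t)|^2\le h_t^*(d^k(t))\le\big(2\Delta^k+C\|d^k\|_1\big)|d^k(t)|.$$

Thus $\|d^k\|_\infty\to0$ along these indices.

Fix a sufficiently large such $k$ and write $\Delta=\Delta^k$. Lemma 3.3, (2.9), and (3.19) give $\|v\|^2\le C\delta\Delta^2<\Delta^2$. Hence $v$ is the Newton step at $\bar u^k$. Since $\|g[\bar u^k]\|_\infty\le2\Delta$, (3.20) gives $\|d^k\|_\infty\le C\Delta$ and $\|v\|_\infty\le C\Delta<\theta$. The step is not clipped, and it is accepted by (3.21). Consequently,

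$$\|u^{k+1}-u^*\|_\infty\le C\Delta^2\le(\Delta^{k+1})^{3/2}.$$

Suppose inductively that $j>k$ and $\|u^j-u^*\|_\infty\le(\Delta^j)^{3/2}$. All these radii are small, because $\Delta^j\to0$. By (3.20), $\|g[u^j]\|_\infty<\Delta^j$, so (3.19) forces $d=0$ in Step 1. The Newton step has $L^2$ norm below $\Delta^j$ and $L^\infty$ norm below $\Delta^j\le\theta$. It therefore solves (2.7), is not clipped, and is accepted. Thus

$$\|u^{j+1}-u^*\|_\infty\le C\|u^j-u^*\|_\infty^2\le C(\Delta^j)^3\le(\Delta^{j+1})^{3/2},$$

which completes the induction. □

## IV. Worst-Case Examples

We first show that the original algorithm can miss the Legendre condition when (1.1) fails. Take $T=2$, $m=1$, $f=0$, $F=0$, and

$$L=\varphi(u)=\tfrac12u^2+2\cos u+\sin u-u,\qquad u^0(t)=\max\{t-1,0\}.$$

Then (A1)–(A3) hold, $\varphi'(0)=0$, and $\varphi''(0)=\varphi'''(0)=-1$. Every step of the method in [6] satisfies

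$$(\varphi''(u)+\alpha)v=-\varphi'(u),\qquad\varphi''(u)+\alpha\ge0.$$

Suppose that $u^k$ vanishes on $[0,1]$, is positive just to the right of $1$, and tends to zero as $t\downarrow1$. Then $\varphi''(u^k)<-1$ on a set of positive measure, so $\alpha>1$. The map $w\mapsto w-\varphi'(w)/(\varphi''(w)+\alpha)$ fixes zero and has derivative $\alpha/(\alpha-1)>0$ there. Hence $u^{k+1}$ has the same three properties. It follows that $H_{uu}=-1$ on $[0,1]$ at every iterate and at every accumulation point.

We next show that (3.16) is sharp. Let $n=m$, and suppose that $f$ is disclosed to the method. In one *sweep*, the method submits functions $\xi,\eta,w,b:[0,T]\to R^n$, with $w\in L^2$. It receives:

- the value and all derivatives of $F$ at $\xi(T)$;
- for every $t$ and every $r\in[0,\infty]$, the minimizers $\hat w$ of $H(\xi(t),\hat w,\eta(t),t)+b(t)'\hat w$ subject to $|\hat w-w(t)|\le r$;
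- the value and all $(x,u)$-derivatives of $L$ at each $(\xi(t),\hat w,t)$.

A *derivative sweep* returns only the information for $r=0$. One iteration of our algorithm takes a bounded number of sweeps. The method of [6], cubic regularization, and higher-order Taylor methods use only derivative sweeps.

The *rank* of a sweep is the dimension of the span of all values submitted. We shall bound it by an arbitrary number $D$, which may depend on $\varepsilon$ but not on $n$. This admits, for example, piecewise polynomial functions on any time grid whose size and degree are independent of $n$. Without a restriction, a function with dense range could inspect all of a time-independent $L$ in one sweep.

**Theorem 4.1:** There is an absolute constant $c_0>0$ with the following property. Let $\ell\in[0,1]$, $0<\varepsilon\le c_0$, and $D\ge1$, and let $n=m$ be sufficiently large. For every deterministic method there is a problem satisfying (A1)–(A3), with $T=2$, $M=3$, $u^0=0$, and $\Gamma\le1$, on which the following holds. As long as its sweeps have rank at most $D$, the method needs more than

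$$c_0\big(\varepsilon^{-3/2}+\ell^{1/3}\varepsilon^{-5/3}\big)$$

sweeps to submit a control $w$ with $\|g[w]\|\le\varepsilon$. If $\ell>0$ and the method uses only derivative sweeps, the same statement holds with $c_0\varepsilon^{-2}$.

*Proof:* We use the chain functions of [2]. Let $\Psi(s)=0$ for $s\le1/2$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-t^2/2}dt$, and put

$$P_j(\zeta)=-\Phi(\zeta_1)+\sum_{i=2}^j\big[\Psi(-\zeta_{i-1})\Phi(-\zeta_i)-\Psi(\zeta_{i-1})\Phi(\zeta_i)\big].$$

The following facts are from [2, Section 4].

- The function $P_j$ is smooth and bounded, and $P_j(0)-\inf P_j\le12j$.
- Its first partial derivatives, and the operator norms of its second and third derivatives, are bounded by absolute constants.
- If $|\zeta_j|<1$, then some $i\le j$ has $|\zeta_i|<1$ and $|\partial_iP_j(\zeta)|>1$.

For orthonormal vectors $e_1,\dots,e_N$, put $\chi_j(w)=cP_j(e_1'w,\dots,e_j'w)$ and $\chi=\chi_N$. Choose the absolute constant $c\in(0,1/12]$ so that

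$$\chi(0)-\inf\chi\le N,\quad|e_i'\nabla\chi_j|\le\tfrac14,\quad|\nabla^2\chi_j|\le\tfrac12,\quad|\nabla^3\chi_j|\le1.\tag{4.1}$$

By the definition of $\Psi$,

$$\chi=\chi_j\ \text{ near every }w\text{ such that }|e_i'w|<\tfrac12\text{ for all }i\ge j.\tag{4.2}$$

We construct three problems. In each, $x_0=0$, $f=u$ on $[0,1]$, and $f=0$ afterwards. Outside an interval $E=(1,1+\kappa]$ we take $L=|u|^2/2$. Write $a=\int_0^1u\,dt$, so that $x(t)=a$ for $t\ge1$. The required derivative bounds and coercivity follow directly from (4.1) and the boundedness of $\chi$. We verify that $\Gamma\le1$ and that

$$e_N'u(t)\equiv0\quad\Longrightarrow\quad\|g[u]\|>\varepsilon.\tag{4.3}$$

We assume $\varepsilon\le c/3$.

*(a)* Let $\kappa=0$, $\omega=(\varepsilon/c)^{1/2}$, $N=\lfloor\omega^{-3}\rfloor$, and

$$F(x)=\omega^3\chi(x/\omega)-\tfrac12|x|^2.$$

Then $J(u)\ge\omega^3\chi(a/\omega)$, with equality at $u=0$, so $\Gamma\le1$. The mean of $g$ over $[0,1]$ is $\omega^2\nabla\chi(a/\omega)$. This gives (4.3).

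*(b)* For $\ell>0$, let $\delta=(3\ell\varepsilon/c)^{1/3}$, $\theta=\delta/\ell$, and $\kappa=\delta^2$. Put

$$N=\lfloor\delta^{-3}\theta^{-2}\rfloor=\lfloor\ell^{1/3}(c/(3\varepsilon))^{5/3}\rfloor.$$

This problem is used only when $N\ge1$. Take $F(x)=\frac12(\delta-1)|x|^2$ and, on $E$,

$$L=x'u+\psi(u),\qquad\psi(u)=\tfrac12\delta|u|^2+\delta\theta^2\chi(u/\theta).$$

The function $\psi$ is strongly convex with modulus $\delta/2$, and $|\nabla^3\psi|\le\ell$. Let $\bar w$ be the mean of $u$ over $E$. Jensen's inequality gives

$$J(u)\ge\tfrac12\delta|a+\delta\bar w|^2+\delta^3\theta^2\inf\chi.$$

Since $J(0)=\delta^3\theta^2\chi(0)$, we have $\Gamma\le1$.

On $[0,1]$, $g=u+(\delta-1)a+\delta^2\bar w$. Taking the mean gives

$$|a+\delta\bar w|\le\|g\|/\delta.$$

On $E$, $g=a+\nabla\psi(u)$, and the root mean square of $g$ there is at most $\|g\|/\delta$. Let $\rho$ be the root mean square of $u-\bar w$ on $E$. By strong convexity, the mean of $g'(u-\bar w)$ over $E$ is at least $\delta\rho^2/2$. Hence $\delta\rho/2\le\|g\|/\delta$.

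By (4.1), the mean of $g$ over $E$ differs from $a+\delta\bar w+\delta\theta\nabla\chi(\bar w/\theta)$ by at most $\delta\rho/2$. Combining these estimates,

$$\delta\theta|\nabla\chi(\bar w/\theta)|\le3\|g\|/\delta.$$

If $e_N'u\equiv0$, it follows that $\|g\|>c\delta^2\theta/3=\varepsilon$.

*(c)* For $\ell>0$, let $\theta=1/\ell$, $\kappa=(2\varepsilon\ell/c)^2$, and $N=\lfloor(c/(2\varepsilon))^2\rfloor$. Take $F=0$ and, on $E$,

$$L=\tfrac14c|u|^2+\theta^2\chi(u/\theta).$$

Then $\Gamma\le\kappa\theta^2N\le1$. If $t\in E$ and $e_N'u(t)=0$, some $i$ has $|e_i'u(t)|<\theta$ and $|e_i'\nabla\chi(u(t)/\theta)|>c$. Thus $|g(t)|>c\theta/2$ on $E$, which gives (4.3).

It remains to choose the vectors $e_j$. For general sweeps, use whichever of (a) and (b) has the larger $N$. For the assertion about derivative sweeps, use (c). Let $n\ge N(D+1)$.

When sweep $j\le N$ is submitted, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to all values submitted so far. Answer the sweep with $\chi_j$ in place of $\chi$. If the method stops or exceeds rank $D$, choose the remaining vectors orthogonal to the earlier submissions.

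We check that these answers are correct for the final problem. The values submitted in sweep $j$ are orthogonal to $e_j,\dots,e_N$. For (a) and (c), correctness follows at once from (4.2), and the same is true for (b) when $r=0$.

In (b), for $t\in E$ and $r>0$, the true minimizer satisfies

$$\xi+b+\delta\hat w+\delta\theta\nabla\chi(\hat w/\theta)+\nu(\hat w-w)=0$$

for some $\nu\ge0$. Taking the inner product with $e_i$ for $i\ge j$, and using (4.1), gives $|e_i'\hat w|\le\theta/4$. By (4.2), $\hat w$ is also a local minimizer when $\chi$ is replaced by $\chi_j$. By strong convexity it is the unique minimizer, and all derivatives at that point agree.

Every control submitted in the first $N$ sweeps is orthogonal to $e_N$. The theorem now follows from (4.3). □

The lower bound applies to our algorithm when a solution of least norm is chosen in (2.7). To see this, let $V$ be the span of $e_1,\dots,e_N$ in problem (a) or (b). If the nominal control takes values in $V$, so do $x$, $\lambda$, $g$, and the unique minimizer in Step 1. Moreover, $\hat Q$ splits into a part on $V$ and a nonnegative quadratic part on $V^\perp$, so $v$ also takes values in $V$. All sweeps therefore have rank at most $N$.

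## V. Conclusion

Under (A1)–(A3), a pointwise minimization and a clipping of the trust region step remove the need for the expansion (1.1). Theorem 3.4 gives global convergence with a dimension-independent iteration bound. Theorem 3.5 strengthens the conditions $H_u=0$ and $H_{uu}\ge0$ of [6] to the minimum principle and nonnegativity of the whole second variation, at every accumulation point. Theorem 3.6 establishes, for the modified method and under quadratic growth, the rate anticipated in [6].

In the model of Section IV, with $\ell>0$ fixed, the optimal exponent is $5/3$, whereas derivative evaluations alone require order $\varepsilon^{-2}$ sweeps. The analysis assumes exact integration and exact solution of both subproblems. Discretization errors and randomized methods have not been treated.
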